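# Optimal Zero-Run Privacy Auditing with Unknown Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-Run auditing, introduced by Cebere, Even, Bleistein and Bellet, bounds the privacy parameters of a released model from below using fixed sets of members and non-members. Their conditional auditing theorem needs the propensity score, or a bound on it, at every audit point. Its $f$-DP bound also pays a price for distribution shift that does not shrink with the sample size.

We remove both restrictions. When propensities are known, label-dependent thinning turns the study into an exact One-Run experiment. When they are only known to lie in a class $\Pi$, we give a finite-sample audit that corrects for the shift in aggregate. Its accuracy is governed by one quantity, the *balancing radius* of $\Pi$. For every symmetric convex class with overlap, no conditionally valid audit does better, up to constant factors in accuracy and sample size and up to the squared error of a pilot estimate. For $\beta$-Hölder propensities in dimension $d$, the optimal gap between the true and the certified $\varepsilon$ with $m$ audit points has order $m^{-\nu}$, where

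$$\nu=\min\Big\{\frac12,\ \frac{2\beta}{2\beta+d},\ \frac{\beta+1}{d+2}\Big\}.$$

## 1 Introduction

A privacy audit converts the success of a membership inference attack (MIA) into a lower confidence bound on the differential privacy (DP) parameters of an algorithm. One-Run audits [17, 20] need a single training run, in which fair coins decide which audit points are included. An outside party examining a deployed model cannot flip these coins. It must work with the members and non-members it can find, and these usually come from different distributions.

Cebere et al. [5] formalized this *Zero-Run* setting. Their main result, the conditional auditing theorem, cancels each correct guess with a probability set by the *propensity score*, the chance that a point is a member given its features. The surviving guesses then obey One-Run bounds. The theorem has since been applied to foundation models [23].

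Two problems remain. First, cancellation can erase all the evidence. If every propensity is $1/3$ or $2/3$, the $f$-DP audit has no power even against an algorithm that publishes its training set. Second, the finite-sample guarantee needs a correct propensity bound at every point, and estimated propensities are handled by a bootstrap that is only asymptotically justified. Later studies report that the correction can be very conservative [24] and that propensity uncertainty can drive the certified bound to zero [23].

**Contributions.** We strengthen the conditional auditing theorem in both respects and determine how far it can be strengthened.

1. **An Exact Reduction to One-Run Auditing (Section 4).** We prove a reduction that contains the $f$-DP bound of [5] as a special case. With known propensities it cancels no guesses, and distribution shift only reduces the sample size.
2. **Auditing with Unknown Propensities (Section 5).** We give an audit for $(\varepsilon,\delta)$-DP and $f$-DP that is valid in finite samples whenever the propensity belongs to a given class. It uses a pilot estimate of the propensity, and it stays valid however wrong the pilot is.
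3. **Matching Upper and Lower Bounds (Section 6).** We show that the balancing radius is the price of not knowing the propensity, and we compute it for all Hölder classes. For Lipschitz propensities in the plane, our audit attains the One-Run rate $m^{-1/2}$. A pointwise correction that allows for the propensity estimation error loses $m^{-1/4}$.

## 2 Background on Differential Privacy and One-Run Auditing

**Differential Privacy.** Two datasets are adjacent if one is obtained from the other by adding a record.

**Definition 2.1** ([7, 10]). An algorithm $\mathcal A$ is $f$-DP if, for all adjacent $\mathcal D,\mathcal D'$ and every test $\phi$ with values in $[0,1]$,

$$\mathbb E\,\phi(\mathcal A(\mathcal D))\le\bar f\big(\mathbb E\,\phi(\mathcal A(\mathcal D'))\big).$$

Here $\bar f=1-f$ is continuous, concave and non-decreasing, with $\bar f(u)\ge u$. The algorithm is $(\varepsilon,\delta)$-DP if the same inequality holds with $e^\varepsilon u+\delta$ in place of $\bar f(u)$.

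An $f$-DP algorithm is $(\varepsilon,\delta_f(\varepsilon))$-DP for every $\varepsilon\ge0$, where $\delta_f(\varepsilon)=\sup_u(\bar f(u)-e^\varepsilon u)$. We write $\sigma(u)=1/(1+e^{-u})$ and $\operatorname{logit}=\sigma^{-1}$.

**One-Run Auditing.** A *One-Run game* with parameters $(n,r,f)$ draws $Z$ uniformly from $\{-1,1\}^n$ and maps it to guesses $T'\in\{-1,0,1\}^n$ with at most $r$ nonzero entries. The randomized map must be $f$-DP with respect to flipping one bit. The *score* of the game is $\sum_i\mathbf 1\{T_i'=Z_i\}$.

Let $p_k$ be the probability that the score equals $k$. Mahloujifar et al. [17, Theorem 9] prove that, for every $J\subset[r]$,

$$\sum_{k\in J}\frac kn\,p_k\le\bar f\Big(\sum_{k\in J}\frac{r-k+1}{n}\,p_{k-1}\Big).\tag{1}$$

## 3 Zero-Run Auditing over a Propensity Class

We use the sampling model of [5].

**Assumption 3.1** (Data Generation). The audit data $(X_i,S_i)_{i\in[m]}$ are i.i.d., with $S_i\in\{-1,1\}$. The release is $\theta=\mathcal A(\mathcal D\cup\{X_i:S_i=1\})$ for a fixed background dataset $\mathcal D$.

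The propensity score is $\pi(x)=\mathbb P(S_i=1\mid X_i=x)$. We condition on the features $x=(x_1,\dots,x_m)$ and write $\mathbb P_x$ for the resulting law. Under $\mathbb P_x$ the labels are independent, and $S_i=s$ has probability $\pi_i(s)$, where $\pi_i(1)=\pi(x_i)$ and $\pi_i(-1)=1-\pi(x_i)$. The same notation applies to any other propensity function.

The MIA does not see the labels. It outputs $T\in\{-1,0,1\}^m$, where $0$ means no guess.

**Definition 3.2** (Conditional validity). Fix $\delta\ge0$ and a class $\Pi$ of functions $\mathcal X\to[0,1]$. An *audit* is a randomized map from $(x,S,\theta)$ to a number $\hat\varepsilon$. It is *$p$-valid over $\Pi$* if $\mathbb P_x(\hat\varepsilon>\varepsilon)\le p$ for every $x$, every $\pi\in\Pi$, every $\varepsilon\ge0$ and every $(\varepsilon,\delta)$-DP algorithm.

**The Conditional Auditing Theorem.** Let $\varepsilon_{\rm DS}(x_i)=|\operatorname{logit}\pi(x_i)|$, and suppose the MIA makes at most $r$ guesses. Cebere et al. draw independent $B_i\sim\mathrm{Bernoulli}(b_i)$ and study the *tampered* count $W=\sum_iB_i\mathbf 1\{T_i=S_i\}$. Their Theorem 5.1 has two parts, both conditional on $x$.

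- Under $(\varepsilon,\delta)$-DP, if $b_i\le\sigma(\varepsilon)/\sigma(\varepsilon+\varepsilon_{\rm DS}(x_i))$, the tail of $W$ is at most that of $\mathrm{Binom}(r,\sigma(\varepsilon))$ plus a term proportional to $m\delta$.
- Under $f$-DP, if $b_i\le e^{-\varepsilon_{\rm DS}(x_i)}$, the law of $W$ satisfies (1) with $n=m$.

## 4 An Exact Correction via Label-Dependent Thinning

A cancelled guess still counts toward the budget $r$, so the audit treats it as a mistake. This lowers the measured accuracy by a constant factor.

**Proposition 4.1.** Suppose $\pi(x_i)\notin(1/3,2/3)$ and $b_i\le e^{-\varepsilon_{\rm DS}(x_i)}$ for all $i$. Let $c$ be a threshold such that every law satisfying (1) with $n=m$ gives mass at most $p$ to $[c,\infty)$. Then $\mathbb P_x(W\ge c)\le p$ for every algorithm, private or not.

**Thinning Before Guessing.** We instead discard points before the attack runs, with probabilities that depend on their labels. Fix an estimate $\hat\pi$ with values in $(0,1)$. Retain each point $i$ independently with probability

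$$\frac{\min\{\hat\pi_i(1),\hat\pi_i(-1)\}}{\hat\pi_i(S_i)},$$

and let $\mathcal R$ be the retained set. The MIA sees $(x,\theta,\mathcal R)$ and makes at most $r$ guesses, all in $\mathcal R$. The budget $r$ may depend on $x$ and $\mathcal R$.

**Theorem 4.2** (Exact Reduction). Let Assumption 3.1 hold and let $\mathcal A$ be $f$-DP. Suppose that

$$|\operatorname{logit}\pi(x_i)-\operatorname{logit}\hat\pi(x_i)|\le\eta_i<\infty\qquad\text{for all }i,$$

and let $B_i\sim\mathrm{Bernoulli}(b_i)$ be independent, with $b_i\le e^{-\eta_i}$. Conditionally on $x$ and $\mathcal R$, the count $W=\sum_{i\in\mathcal R}B_i\mathbf 1\{T_i=S_i\}$ has exactly the law of the score of a One-Run game with parameters $(|\mathcal R|,r,f)$. In particular, it satisfies (1) with $n=|\mathcal R|$.

Both results are proved in Appendix A. Taking $\hat\pi\equiv1/2$ retains every point and gives the $f$-DP part of the theorem of [5].

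Taking $\hat\pi=\pi$ allows $b_i=1$. Every One-Run bound, for $(\varepsilon,\delta)$-DP or for $f$-DP, then applies to the untampered count, on a sample of expected size $\sum_i2\min\{\pi_i(1),\pi_i(-1)\}$. With propensities $1/3$ and $2/3$, the audit of Proposition 4.1 has no power, while this one is a full One-Run audit on about $2m/3$ points.

Theorem 4.2 still pays for the error $\eta_i$ at each point. We next show that this payment is avoidable.

## 5 An Aggregate Correction via Balanced Guesses

**Discounted Guesses.** Under $\varepsilon$-DP, a guess whose prior probability of being right is $u$ has posterior probability at most

$$\psi_\varepsilon(u)=\frac{e^\varepsilon u}{1+(e^\varepsilon-1)u};$$

see [20, 22]. We score guesses so as to undo this nonlinear map.

Let $\hat\pi$ be any *pilot* with values in $[0,1]$. For $T_i\neq0$, set $h_i=\hat\pi_i(T_i)$ and

$$Y_i(\varepsilon)=\begin{cases}1-(1-e^{-\varepsilon})(1-h_i)^2&\text{if }T_i=S_i,\\[2pt]-(e^\varepsilon-1)h_i^2&\text{if }T_i=-S_i.\end{cases}$$

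The two values differ by $\lambda_i=e^{-\varepsilon}(1+(e^\varepsilon-1)h_i)^2$, which lies in $[e^{-\varepsilon},e^\varepsilon]$. A guess that is right with probability $q$ therefore has mean score $y_i(q)=\lambda_iq-(e^\varepsilon-1)h_i^2$. Expanding gives

$$y_i(\psi_\varepsilon(u))=u-\frac{(e^\varepsilon-1)(u-h_i)^2}{1+(e^\varepsilon-1)u}.\tag{2}$$

Thus the mean score under $\varepsilon$-DP is at most $u$ for every pilot, and a pilot error creates only quadratic slack.

**Theorem 5.1** (Aggregate Conditional Auditing). Let Assumption 3.1 hold and let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Let the guesses $T$, the pilot and the weights $w_i\ge0$ be any randomized functions of $(x,\theta)$. Then, with $\mathbb P_x$-probability at least $1-p$,

$$\sum_iw_iY_i(\varepsilon)\le\sum_iw_i\,\pi_i(T_i)+\operatorname{dev}(\varepsilon),\tag{3}$$

where sums and norms run over the guessed points and

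$$\operatorname{dev}(\varepsilon)=\|(w_i\lambda_i)_i\|_2\sqrt{\tfrac12\log\tfrac2p}+\|(w_i\lambda_i)_i\|_\infty\,\frac{2m\delta}{(1+e^\varepsilon)p}.$$

If $\mathcal A$ is $f$-DP, the same holds for any fixed $\varepsilon$ with $\delta=\delta_f(\varepsilon)$.

The proof is in Appendix B. It allows arbitrary dependence between the guesses.

**Balancing the Guesses.** The unknown propensity enters (3) through a single linear functional. We choose weights that make this functional nearly constant on $\Pi$, so that the shift in favor of "member" guesses offsets the shift against "non-member" guesses. For $a\in\mathbb R^m$, define

$$\operatorname{osc}_x(a)=\sup_{\pi',\pi''\in\Pi}\sum_ia_i\big(\pi'(x_i)-\pi''(x_i)\big),\qquad N_x(a)=\|a\|_2+\operatorname{osc}_x(a).$$

> **Algorithm 1: Balanced Zero-Run auditing**
>
> **Inputs:** features $x$, labels $S$, guesses $T$, class $\Pi$, pilot $\hat\pi$, parameters $\delta$ and $p$.
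>
> 1. If there is no guess, return $0$.
> 2. Among probability vectors $w$ on the guessed points, choose one that minimizes $N_x((w_iT_i)_i)$.
> 3. Compute the benchmark $\Gamma=\sup_{\pi'\in\Pi}\sum_iw_i\pi'_i(T_i)$.
> 4. Return $\hat\varepsilon=\inf\{\varepsilon\ge0:\ \sum_iw_iY_i(\varepsilon)\le\Gamma+\operatorname{dev}(\varepsilon)\}$.

Step 2 is a convex program, since $N_x$ is a norm.

**Corollary 5.2.** Algorithm 1 is $p$-valid over $\Pi$, for every class $\Pi$, every sample size and every pilot that does not use the audit labels.

Indeed, on the event (3) the true $\varepsilon$ belongs to the set in Step 4.

*Remark 5.3* (Fitting the pilot). The pilot may be fitted on a separate labeled sample, even if the members of that sample were used for training. We condition on that sample and add its members to $\mathcal D$. No bootstrap is needed.

## 6 Optimality and the Balancing Radius

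**Definition 6.1** (Balancing radius). For a list $x$ of audit points,

$$\Delta(x)=\min_{\|a\|_1=1}N_x(a).$$

We set $\Delta=\infty$ for the empty list.

The radius depends only on the class and the features. It is at least $n^{-1/2}$ on $n$ points, and it does not increase when points are added.

An audit can only certify leakage that its attack reveals. We quantify this as follows.

**Definition 6.2.** An attack *exposes $\varepsilon^\star>0$ at rate $\kappa>0$* at $x$ if, for all $i$ and $t\in\{-1,1\}$:

1. $\mathbb P_x(T_i=t\mid T_{<i})\ge\kappa$;
2. $\mathbb P_x(S_i=t\mid T,S_{<i})\ge\psi_{\varepsilon^\star}(\pi_i(t))$ on the event $T_i=t$.

For independent pairs $(S_i,T_i)$, this says that both guesses occur with probability at least $\kappa$ and have likelihood ratio at least $e^{\varepsilon^\star}$.

Our reference example $\mathcal A^\star$ is randomized response with erasures. It answers a membership query at any point by $0$ with probability $3/4$. Otherwise it gives the true membership bit with probability $\sigma(\varepsilon^\star)$ and the opposite bit with probability $\sigma(-\varepsilon^\star)$. Answers are drawn once per point, independently. This algorithm is $\varepsilon^\star$-DP. At distinct points outside $\mathcal D$, using its answers as guesses exposes $\varepsilon^\star$ at rate $\sigma(-\varepsilon^\star)/4$.

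**Theorem 6.3** (Optimal Conditional Auditing). Let Assumption 3.1 hold with $\pi\in\Pi$, and suppose $\pi(x_i)\in[\tau,1-\tau]$ for all $i$, where $\tau>0$.

1. **Upper bound.** Suppose the attack exposes $\varepsilon^\star$ at rate $\kappa$, and fix the pilot. Let $I\subset[m]$ contain each index independently with probability $\kappa$. For all $v>0$ and $\zeta\in(0,1)$, with $\mathbb P_x$-probability at least $1-\zeta-\mathbb P(\Delta(x_I)>v)$, Algorithm 1 returns

   $$\hat\varepsilon\ge\varepsilon^\star-\frac{3e^{3\varepsilon^\star}}{\tau}\,(Av+\mathcal E),$$

   where $\mathcal E=\sum_iw_i(\hat\pi(x_i)-\pi(x_i))^2$ and $A=1+\sqrt{\log(2/p)}+\sqrt{\log(1/\zeta)}+2m\delta/p$.

2. **Lower bound.** Suppose $\Pi$ is convex and $\pi+\alpha(\Pi-\Pi)\subset\Pi$ for some $\alpha>0$. Let the $x_i$ be distinct and outside $\mathcal D$. For $0<c\le\min\{\alpha,\tau/4,\tau\varepsilon^\star/8\}$, every audit that is $p$-valid over $\Pi$ satisfies, when applied to $\mathcal A^\star$,

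   $$\mathbb P_x\big(\hat\varepsilon>\varepsilon^\star-4c\,\Delta(x)\big)\le p+\frac{3c}{\sqrt\tau}.$$

The proof is in Appendix C. To compare the two parts, take $\delta=O(1/m)$ and note that $X_I$ is an i.i.d. sample of about $\kappa m$ points. If $\Pi$ is convex and symmetric about $\pi$, part 2 applies with $\alpha=1/2$, and using the center of $\Pi$ as the pilot gives $\mathcal E=0$. The bounds then agree up to constant factors in the gap and in the sample size. At other interior points they agree whenever the *squared* pilot error is $O(\Delta)$.

**Why the Bounds Meet.** DP bounds the success of a guess only from above, so Algorithm 1 must use nonnegative weights. It can therefore use only contrasts $a$ whose signs agree with the guesses, whereas $\Delta$ minimizes over all contrasts. We use Pajor's shattering lemma to show that this restriction costs no more than subsampling, whatever the class.

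For the lower bound, we write the output of $\mathcal A^\star$ as an exact mixture of outputs of more private algorithms. Each of them guesses only in the direction of a hidden perturbation of the propensity. Convex duality shows that $\Pi$ contains these perturbations, up to an undetectable error, as long as their size is a small multiple of $\Delta(x)$.

**Computing the Radius.** Let $\|\cdot\|_\beta$ be the usual $\beta$-Hölder norm on $\mathbb R^d$, with derivatives up to order $\lceil\beta\rceil-1$. For $L>0$ and $\tau\in(0,1/2)$, set

$$\Pi_\beta=\big\{\tfrac12+g:\ \|g\|_\beta\le L,\ \|g\|_\infty\le\tfrac12-\tau\big\},\qquad\nu=\min\Big\{\frac12,\frac{2\beta}{2\beta+d},\frac{\beta+1}{d+2}\Big\}.$$

Call a feature distribution *regular* if it has a density on $[0,1]^d$ that is bounded above and away from zero.

**Proposition 6.4.** Let $x$ consist of $n$ distinct points.

1. If $\Pi$ only constrains each $\pi(x_i)$ to an interval of length $\eta$, then $\Delta(x)=n^{-1/2}+\eta$.
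2. If $\Pi$ lies in an affine space of dimension $k<n$, then $\Delta(x)\le(n-k)^{-1/2}$.
3. For every class, $\Delta(x)\le n^{-1/2}+2\,\mathbb E\sup_{\pi'\in\Pi}\frac1n\sum_i\omega_i\pi'(x_i)$, where the $\omega_i$ are independent uniform signs.
4. Let $\Pi=\Pi_\beta$ and let the points be i.i.d. from a regular distribution. For each $\zeta>0$ there are $c,C>0$ such that, for large $n$, we have $cn^{-\nu}\le\Delta(x)\le Cn^{-\nu}$ with probability at least $1-\zeta$.

For Hölder classes the pilot term is never dominant, so we obtain the minimax rate over the whole class.

**Corollary 6.5** (Minimax Auditing Gap). Let the features be regular and let $\delta\le1/m$. For each $\zeta>0$ there are $c,C>0$, independent of $m$ and $\pi$, such that the following hold for large $m$.

1. Fit a local polynomial pilot on half of the sample and run Algorithm 1 on the other half. This audit is $p$-valid over $\Pi_\beta$. If $\pi\in\Pi_\beta$, the triples $(X_i,S_i,T_i)$ are i.i.d., and the attack exposes $\varepsilon^\star$ at rate $\kappa$ at almost every $x$, then
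   $$\mathbb P(\hat\varepsilon\ge\varepsilon^\star-Cm^{-\nu})\ge1-\zeta.$$
2. Every audit that is $p$-valid over $\Pi_\beta$, applied to $\mathcal A^\star$ with $\pi\equiv1/2$, satisfies
   $$\mathbb P(\hat\varepsilon>\varepsilon^\star-cm^{-\nu})\le p+\zeta.$$

Both results are proved in Appendix D. The One-Run rate $m^{-1/2}$ is thus attainable exactly when $\beta\ge d/2$.

*Remark 6.6* (Pointwise corrections). Suppose an audit must remain valid when each propensity is moved independently by up to $\eta$. By Theorem 6.3 and Proposition 6.4(1), it loses $\Omega(\eta)$. This covers both parts of the theorem of [5] when they are run with a safety margin $\eta$. The pointwise estimation error over $\Pi_\beta$ has order $m^{-\beta/(2\beta+d)}$ [21], which is polynomially larger than $m^{-\nu}$ for every $\beta$ and $d$.

## 7 Related Work

**Interventional Privacy Auditing.** Steinke et al. [20] introduced One-Run audits, and Mahloujifar et al. [17] extended them to $f$-DP. Swanberg et al. [22] bound attacks under known product priors using the map $\psi_\varepsilon$. Lemma B.1 is a variant of the sequential arguments in [20, 22].

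**Observational Privacy Auditing.** The framework, the tampering device and the conditional viewpoint are due to Cebere et al. [5]. PANORAMIA [15] corrects for shift through one global closeness parameter, and Even et al. [11] reweight attack metrics by propensity scores. Tang et al. [23] reduce the shift by rewriting and filtering data before applying [5, 15]. Yang et al. [24] transport attack scores across distributions, with a guarantee relative to an oracle audit under assumptions on the transport error. We are not aware of earlier matching rates for auditing with unknown propensities.

**Causal Inference and Functional Estimation.** Several of our tools come from this literature.

- The retention probabilities of Section 4 are the matching weights of Li and Greene [16]. Label-dependent rejection with a pilot also appears in [12].
- Trading variance against worst-case bias over a convex class goes back to Donoho [8]; see [2, 13] for treatment effects.
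- The score $Y_i$ is a one-step linearization. Its validity under a wrong pilot parallels the double validity of Dorn, Guo and Kallus [9].
- Perturbing two nuisance functions with shared signs is the lower-bound method of Robins et al. [19]. The exponent $2\beta/(2\beta+d)$ corresponds to their rate when one nuisance has no smoothness.
- Close pairs with polynomial corrections at a second scale, used in Appendix D.2, appear in recent work on variance and treatment-effect estimation [6, 14]; see also [3].

The steps specific to auditing are the treatment of a one-sided null with arbitrary dependence, the use of shattering to meet the sign constraint, and the mixture of private algorithms in the lower bound.

## 8 Discussion & Conclusion

**Practical guidelines.** When propensities are known, thin the sample and run a One-Run audit. Otherwise, specify a class $\Pi$, make both member and non-member guesses, and balance them against $\Pi$.

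**Limitations.** Validity requires $\pi\in\Pi$. Some assumption of this kind is necessary, because the class of all functions has $\Delta\ge1$. Our lower bound concerns audits that are valid conditionally on the features, as in [5], and does not cover audits that are valid only on average over them.

The matching rates are for $(\varepsilon,\delta)$-DP with $\delta=O(1/m)$ and for attacks that guess in both directions. For general $f$-DP we prove validity and the exact reduction, but no optimal rate. We do not know whether the pilot term can be removed for every class. The constants are not optimized, and we report no experiments.

Overall, a Zero-Run auditor does not need the propensity at each point. It needs one balanced average of it, which can be controlled far more accurately than the propensity can be estimated.

## References

[1] R. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs Combin.* 18, 2002.

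[2] T. Armstrong, M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 2021.

[3] P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[4] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[5] T. Cebere, M. Even, L. Bleistein, A. Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.

[6] E. Dobriban, R. Mukherjee, J. Robins, Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

[7] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.

[8] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[9] J. Dorn, K. Guo, N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *J. Amer. Statist. Assoc.*, 2025.

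[10] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[11] M. Even, C. Berenfeld, L. Bleistein, T. Cebere, J. Josse, A. Bellet. Causal evaluation of membership inference attacks. arXiv:2602.02819, 2026.

[12] W. Fithian, T. Hastie. Local case-control sampling. *Ann. Statist.* 42, 2014.

[13] D. Hirshberg, S. Wager. Augmented minimax linear estimation. *Ann. Statist.* 49, 2021.

[14] Y. Hou, Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

[15] M. Kazmi et al. PANORAMIA: Privacy auditing of machine learning models without retraining. *NeurIPS*, 2024.

[16] L. Li, T. Greene. A weighting analogue to pair matching in propensity score analysis. *Int. J. Biostat.* 9, 2013.

[17] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235, 2024.

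[18] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[19] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.

[20] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

[21] C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.

[22] M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158.

[23] Q. Tang, H. Lautraite, S. Gambs, M. Lécuyer. Privacy leakage or distribution shift? Post-hoc privacy auditing of foundation models. arXiv:2612.30256, 2026.

[24] Y. Yang, G. Pradhan, Q. Chen, S. Kaski, A. Honkela. Shift-aware score transport for privacy auditing without retraining. arXiv:2610.31549, 2026.

## A Thinning-Based Auditing

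### A.1 Proof of Proposition 4.1

The assumptions give $b_i\le1/2$. Hence $W$ is stochastically dominated by $\mathrm{Binom}(r,1/2)$, even if every guess is right. This binomial law is the score of $r$ blind guesses, which form a One-Run game for every $f$. It therefore satisfies (1) and gives mass at most $p$ to $[c,\infty)$. ∎

### A.2 Proof of Theorem 4.2

Given $x$ and $\mathcal R$, the labels are still independent. For $i\in\mathcal R$, the law $q_i$ of $S_i$ is proportional to $\pi_i/\hat\pi_i$. Its log-odds are at most $\eta_i$ in absolute value, so

$$\sigma(-\eta_i)\le q_i(s)\le\sigma(\eta_i).$$

Define a map on inputs $Z\in\{-1,1\}^{\mathcal R}$ as follows.

1. Draw the labels outside $\mathcal R$ from their conditional laws. For $i\in\mathcal R$, independently draw $F_i\sim\mathrm{Bernoulli}(2\sigma(-\eta_i))$ and a sign $V_i$ with law proportional to $q_i(\cdot)-\sigma(-\eta_i)$. The sign is not needed when $\eta_i=0$.
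2. Set $S_i=Z_i$ if $F_i=1$, and $S_i=V_i$ otherwise. Run $\mathcal A$ and the MIA to obtain $T$.
3. For each guessed $i$, draw $G_i\sim\mathrm{Bernoulli}\big(b_iq_i(T_i)/\sigma(-\eta_i)\big)$ and output $T_i'=F_iG_iT_i$. Output $0$ elsewhere.

The parameter in Step 3 is at most $e^{-\eta_i}\sigma(\eta_i)/\sigma(-\eta_i)=1$, and $T'$ has at most $r$ nonzero entries.

*Privacy.* Given the draws of Step 1, flipping one bit of $Z$ leads to an equal or adjacent training set. The inequality of Definition 2.1 thus holds for $T'$ conditionally on those draws. They do not depend on $Z$, so Jensen's inequality for the concave function $\bar f$ removes the conditioning.

*Law of the score.* If $Z$ is uniform, then $(S,T)$ has its true conditional law. Given $(S,T)$, the $F_i$ are independent, with $\mathbb P(F_i=1\mid S,T)=\sigma(-\eta_i)/q_i(S_i)$. On the indices with $T_i=S_i$, the products $F_iG_i$ are therefore independent $\mathrm{Bernoulli}(b_i)$ variables. Since $\mathbf 1\{T_i'=Z_i\}=F_iG_i\mathbf 1\{T_i=S_i\}$, the score has the law of $W$. ∎

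## B Aggregate Auditing: Proof of Theorem 5.1

Write $k=e^\varepsilon-1$. Identity (2) follows from

$$\frac{(1+kh)^2u}{1+ku}-kh^2=\frac{u+2khu-kh^2}{1+ku}=u-\frac{k(u-h)^2}{1+ku}.$$

Let $V$ collect $T$, $w$ and the pilot values at $x$. By post-processing, $V$ is an $(\varepsilon,\delta)$-DP function of $S$. For guessed $i$, put $\bar q_i=\psi_\varepsilon(\pi_i(T_i))$.

**Lemma B.1.** One can couple $(S,V)$ with bits $\xi_i,O_i$, indexed by the guessed points, so that:

- $\mathbf 1\{T_i=S_i\}\le\xi_i+O_i$;
- given $V$, the $\xi_i$ are independent $\mathrm{Bernoulli}(\bar q_i)$ variables;
- $\mathbb E\sum_iO_i\le m\delta/(1+e^\varepsilon)$.

*Proof.* Let $q_i=\mathbb P_x(S_i=T_i\mid V,S_{<i})$. Draw $V$ first. Then draw the labels in order, using independent uniform variables $U_i$, so that $S_i=T_i$ exactly when $U_i\le q_i$. Set

$$\xi_i=\mathbf 1\{U_i\le\bar q_i\},\qquad O_i=\mathbf 1\{\bar q_i<U_i\le q_i\}.$$

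The first two claims are immediate.

For the third, fix $i$ and condition on $S_{<i}$. Let $P_t$ be the law of $V$ when $S_i$ is set to $t$. The later labels are independent of $S_i$, so averaging the DP inequality over them gives $\int(dP_t-e^\varepsilon dP_{-t})_+\le\delta$.

With $u=\pi_i(t)$, the law of $V$ is $P=uP_t+(1-u)P_{-t}$. On $\{T_i=t\}$, Bayes' rule gives $q_i\,dP=u\,dP_t$, and so

$$(q_i-\bar q_i)\,dP=\frac{u(1-u)}{1+ku}\,(dP_t-e^\varepsilon dP_{-t}).$$

Integrate the positive part and sum over $t=\pm1$. With $z=u(1-u)\le1/4$, the contribution of $i$ to $\mathbb E\sum_iO_i$ is at most

$$\delta z\Big(\frac1{1+ku}+\frac1{1+k(1-u)}\Big)=\frac{\delta z(2+k)}{1+k+k^2z}\le\frac\delta{2+k}=\frac\delta{1+e^\varepsilon}.$$

The inequality holds because the middle expression increases with $z$. ∎

*Proof of Theorem 5.1.* We have $Y_i(\varepsilon)=\lambda_i\mathbf 1\{T_i=S_i\}-kh_i^2$. The lemma therefore gives

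$$\sum_iw_iY_i(\varepsilon)\le\sum_iw_iy_i(\bar q_i)+\sum_iw_i\lambda_i(\xi_i-\bar q_i)+\|(w_i\lambda_i)_i\|_\infty\sum_iO_i.$$

By (2), the first sum is at most $\sum_iw_i\pi_i(T_i)$. Hoeffding's inequality, applied given $V$, bounds the second sum by the first term of $\operatorname{dev}(\varepsilon)$, except with probability $p/2$. Markov's inequality gives $\sum_iO_i\le2m\delta/((1+e^\varepsilon)p)$, except with probability $p/2$. ∎

## C Optimality: Proof of Theorem 6.3

### C.1 The Cost of the Sign Constraint

For $t\in\{-1,0,1\}^m$, let

$$M(t)=\min\{N_x(a):\ \|a\|_1=1,\ a_i=t_i|a_i|\text{ for all }i\},$$

with $M(0)=\infty$. Step 2 of Algorithm 1 attains $M(T)$.

A family $\mathcal F\subset\{-1,1\}^J$ *shatters* a set $K\subset J$ if every sign pattern on $K$ extends to a member of $\mathcal F$. Pajor's lemma [1, 18] states that $\mathcal F$ shatters at least $|\mathcal F|$ subsets of $J$.

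**Lemma C.1.** Under condition 1 of Definition 6.2, $\mathbb P_x(M(T)>v)\le\mathbb P(\Delta(x_I)>v)$ for all $v>0$.

*Proof.* Let $\omega_1,\dots,\omega_m$ be independent, equal to $1,-1,0$ with probabilities $\kappa,\kappa,1-2\kappa$. Generate $T$ one coordinate at a time. If $\omega_i\ne0$, set $T_i=\omega_i$. Otherwise draw $T_i$ from its conditional law given $T_{<i}$, after removing mass $\kappa$ from each of $\pm1$ and renormalizing. Then $T$ has the correct law, and $M(T)\le M(\omega)$.

Condition on $J=\{i:\omega_i\ne0\}$, so that $\omega_J$ is uniform. Let $\mathcal F$ be the set of $t\in\{-1,1\}^J$, extended by zero, with $M(t)>v$.

Suppose $\mathcal F$ shatters $K$. Any $a$ supported on $K$ with $\|a\|_1=1$ agrees in sign with some $t\in\mathcal F$, so $N_x(a)>v$. Hence $\Delta(x_K)>v$. By Pajor's lemma,

$$\mathbb P(M(\omega)>v\mid J)=\frac{|\mathcal F|}{2^{|J|}}\le\frac{\#\{K\subset J:\Delta(x_K)>v\}}{2^{|J|}}.$$

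After averaging over $J$, a uniformly random subset of $J$ has the law of $I$. ∎

### C.2 Proof of the Upper Bound

By Lemma C.1, it suffices to condition on a value of $T$ with $M(T)\le v$ and prove the bound with probability $1-\zeta$. The weights and $\mathcal E$ are then fixed. Put

$$u_i=\pi_i(T_i),\qquad\gamma=\frac{3e^{3\varepsilon^\star}}{\tau}(Av+\mathcal E),\qquad\varepsilon_1=\varepsilon^\star-\gamma.$$

We may assume $\varepsilon_1>0$, since $\hat\varepsilon\ge0$.

For $0\le\varepsilon\le\varepsilon^\star$,

$$\partial_\varepsilon\psi_\varepsilon(u_i)=\frac{e^\varepsilon u_i(1-u_i)}{(1+(e^\varepsilon-1)u_i)^2}\ge\frac{\tau}{2}e^{-\varepsilon^\star}.$$

Take $y_i$ at the parameter $\varepsilon_1$. Its slope is at least $e^{-\varepsilon^\star}$, so (2) gives

$$y_i(\psi_{\varepsilon^\star}(u_i))\ge u_i-e^{\varepsilon^\star}(u_i-h_i)^2+\frac\tau2e^{-2\varepsilon^\star}\gamma.$$

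By condition 2 of Definition 6.2, the left side is a lower bound on $\mathbb E[Y_i(\varepsilon_1)\mid T,S_{<i}]$. Each $Y_i(\varepsilon_1)$ has range at most $e^{\varepsilon^\star}$, and $\|w\|_2\le v$. By the Azuma–Hoeffding inequality, with probability at least $1-\zeta$,

$$\sum_iw_iY_i(\varepsilon_1)\ge\sum_iw_iu_i+e^{\varepsilon^\star}\Big(\tfrac32(Av+\mathcal E)-\mathcal E-v\sqrt{\log(1/\zeta)}\Big).\tag{4}$$

Next, $\pi'_i(T_i)-\pi_i(T_i)=T_i(\pi'(x_i)-\pi(x_i))$ for every $\pi'\in\Pi$. Hence $\Gamma\le\sum_iw_iu_i+v$. For all $\varepsilon\le\varepsilon_1$, using $\|w\|_\infty\le\|w\|_2\le v$,

$$\Gamma+\operatorname{dev}(\varepsilon)\le\sum_iw_iu_i+e^{\varepsilon^\star}v\Big(1+\sqrt{\log(2/p)}+\frac{2m\delta}p\Big).\tag{5}$$

By the definition of $A$, the right side of (4) is strictly larger than that of (5). Each $Y_i(\varepsilon)$ is non-increasing in $\varepsilon$. So no $\varepsilon\le\varepsilon_1$ belongs to the set in Step 4, and $\hat\varepsilon\ge\varepsilon_1$. ∎

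### C.3 Proof of the Lower Bound

Write $\Delta=\Delta(x)$ and $\gamma=c\Delta$. Taking $a$ to be a basis vector shows $\Delta\le2$. Hence $\gamma\le\min\{\tau/2,\tau\varepsilon^\star/4\}$.

**A Family of More Private Algorithms.** For $z\in\{-1,1\}^m$ and $s\in\{-1,1\}$, define

$$\pi_i^z(s)=\pi_i(s)+\gamma z_is,\qquad Q_i(s)=\frac12\,\sigma(\varepsilon^\star z_is)\,\frac{\pi_i(s)}{\pi^z_i(s)}.$$

Then $\pi_i^z(s)\in[\tau/2,1-\tau/2]$ and $\pi_i(s)/\pi_i^z(s)\le2$. In particular, $Q_i(1)+Q_i(-1)\le1$.

When the membership bit of $x_i$ is $s$, the algorithm $\mathcal A_z$ answers $z_i$ at $x_i$ with probability $Q_i(s)$, and $0$ otherwise. At all other points it ignores its input and answers as $\mathcal A^\star(\mathcal D)$ would. All answers are independent.

Let $Q_+=Q_i(z_i)$ and $Q_-=Q_i(-z_i)$. Then

$$\log\frac{Q_+}{Q_-}=\varepsilon^\star-\big[\operatorname{logit}(\pi_i(z_i)+\gamma)-\operatorname{logit}\pi_i(z_i)\big].$$

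On $[\tau/2,1-\tau/2]$, the derivative of $\operatorname{logit}$ lies between $4$ and $4/\tau$. The bracket thus lies in $[4\gamma,\varepsilon^\star]$, and $1\le Q_+/Q_-\le e^{\varepsilon^\star-4\gamma}$.

For the answer $0$, the inequality $(Q_+-Q_-)(1-Q_+-Q_-)\ge0$ gives

$$1\le\frac{1-Q_-}{1-Q_+}\le\frac{Q_+}{Q_-}.$$

Adjacent datasets differ in at most one membership bit. So $\mathcal A_z$ is $(\varepsilon^\star-4\gamma,0)$-DP.

**An Exact Mixture.** Draw $z$ uniformly, draw the labels from $\pi^z$, and run $\mathcal A_z$. The pairs $(S_i,\theta(x_i))$ are independent, because the law of each depends only on $z_i$. The label $S_i$ has law $\pi_i$. For $t=\pm1$, the answer $t$ requires $z_i=t$, and so

$$\mathbb P(S_i=s,\ \theta(x_i)=t)=\tfrac14\,\sigma(\varepsilon^\star ts)\,\pi_i(s).$$

Thus $(S,\theta)$ has exactly its law under $\pi$ and $\mathcal A^\star$.

**Moving the Propensities into $\Pi$.** Let $K\subset\mathbb R^m$ be the closure of $\{(g(x_i))_i:g\in\Pi-\Pi\}$, and let $\mathbb B$ be the Euclidean unit ball. The compact convex set $K+\mathbb B$ has support function $N_x$. For every $a$,

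$$\langle a,\Delta z\rangle\le\Delta\|a\|_1\le N_x(a),$$

so $\Delta z\in K+\mathbb B$. We may therefore choose $g^z\in\Pi-\Pi$ with $\sum_i(g^z(x_i)-\Delta z_i)^2\le4$.

The function $\tilde\pi^z=\pi+cg^z$ lies in $\Pi$, by convexity and $c\le\alpha$. The Kullback–Leibler divergence of $\mathrm{Bernoulli}(u')$ from $\mathrm{Bernoulli}(u)$ is at most $(u'-u)^2/(u(1-u))$. So the divergence of the label law under $\tilde\pi^z$ from that under $\pi^z$ is at most $16c^2/\tau$. By Pinsker's inequality, their total variation distance is at most $3c/\sqrt\tau$.

Under $(\tilde\pi^z,\mathcal A_z)$, validity bounds the probability of $\{\hat\varepsilon>\varepsilon^\star-4\gamma\}$ by $p$. Under $(\pi^z,\mathcal A_z)$, this probability is then at most $p+3c/\sqrt\tau$. Averaging over $z$ finishes the proof. ∎

## D Balancing Radii: Proofs of Proposition 6.4 and Corollary 6.5

### D.1 Parts 1 to 3

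For part 1, we have $\operatorname{osc}_x(a)=\eta\|a\|_1$, and uniform weights minimize $\|a\|_2$.

For part 2, the vectors $a\in[-1,1]^n$ with $\operatorname{osc}_x(a)=0$ form a polytope cut out by at most $k$ linear equations. A vertex $a$ has at least $n-k$ coordinates equal to $\pm1$. Hence

$$\frac{\|a\|_2}{\|a\|_1}\le\|a\|_1^{-1/2}\le(n-k)^{-1/2}.$$

For part 3, average $N_x(\omega/n)$ over uniform signs $\omega$. ∎

### D.2 Part 4: Upper Bound

Below, $c$ and $C$ denote positive constants that do not depend on $n$. Let $\ell=\lceil\beta\rceil-1$ and $b=\min\{\beta,1\}$. Note that $\nu=1/2$ if $\beta\ge d/2$, and $\nu=(\beta+b)/(d+2b)$ otherwise. Set

$$H=\frac1{\lceil n^{1/d}\rceil},\qquad\xi=\min\Big\{1,\ n^{-\frac{d-2\beta}{d(d+2b)}}\Big\}.$$

Then $n\xi^d=n^{2\nu}$ and $\xi^bH^\beta\le n^{-\nu}$.

Let $D$ be the dimension of the space of polynomials of degree at most $\ell$. Fix $D$ interior points of the unit cube at which interpolation by such polynomials is unique. By continuity, there are disjoint small balls $U_1,\dots,U_D$ around these points with the following property. For any choice of one node in each ball, the Lagrange polynomials $L_1,\dots,L_D$ exist and have uniformly bounded gradients on the cube. Fix one more ball $U_0$ in the cube, disjoint from the others.

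Partition $[0,1]^d$ into cells of side $H$, and rescale these balls into each cell. Call a cell *good* if it contains exactly $D+2$ sample points: one node $z_j$ in each $U_j$ with $j\ge1$, and two points $y,y'$ in $U_0$ with $|y-y'|\le\xi H$.

Use only the first $\mathrm{Poisson}(n/2)$ sample points. This number is at most $n$ with probability tending to one. The cells are then independent, and each is good with probability at least $c\xi^d$. By Chebyshev's inequality, the number $G$ of good cells is at least $cn^{2\nu}$ with probability tending to one.

In a good cell, consider the contrast

$$g\mapsto g(y)-g(y')-\sum_j\big(L_j(y)-L_j(y')\big)\,g(z_j).$$

It vanishes on polynomials of degree at most $\ell$, and its coefficients at the nodes are $O(\xi)$. For $g\in\Pi_\beta-\Pi_\beta$, subtract the Taylor polynomial at $y$. The remainder at a point $u$ is at most $C|u-y|^\beta$. So the contrast is at most $C(\xi H)^\beta+C\xi H^\beta\le Cn^{-\nu}$.

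Let $a$ be the sum of these contrasts over the good cells. Then $\|a\|_1\ge2G$, $\|a\|_2\le C\sqrt G$ and $\operatorname{osc}_x(a)\le CGn^{-\nu}$. Therefore $\Delta(x)\le Cn^{-\nu}$. ∎

### D.3 Part 4: Lower Bound

Since $\Delta(x)\ge n^{-1/2}$, we may assume $\beta<d/2$. Let $k=\lfloor\beta\rfloor$. We construct smooth functions that interpolate arbitrary signs at all but $O(n^{2\nu})$ sample points.

**Interpolating Functions.** Let $R_i$ be the distance from $x_i$ to its $(k+1)$-th nearest neighbor. Let $y_1,\dots,y_k$ be the $k$ nearer neighbors, translated by $-x_i$ and divided by $R_i$.

Among polynomials of degree at most $k$ that equal $1$ at the origin and vanish at every $y_j$, let $P_i$ minimize the $\ell_1$ norm of the coefficients. Call this norm $V_i$. Fix a smooth function $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$, and put

$$\phi_i(u)=(P_i\chi)\big((u-x_i)/R_i\big).$$

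Then $\phi_i(x_j)=\mathbf 1\{i=j\}$. Since $R_i\le\sqrt d$, we also have $\|\phi_i\|_\beta\le CV_iR_i^{-\beta}$.

No point lies in more than $k+1$ of the supports. Indeed, among supports sharing a point, take the one with the largest $R_i$. Every other center is at distance less than $R_i$ from $x_i$, and there are at most $k$ such sample points.

Call $i$ *bad* if $V_iR_i^{-\beta}>n^\nu$. By the bounded overlap, for a small constant $c$ and any signs $t_i$,

$$cn^{-\nu}\sum_{i\text{ not bad}}t_i\phi_i\in\Pi_\beta-\Pi_\beta.\tag{6}$$

**Counting Bad Points.** We claim that the expected number of bad points is at most $Cn^{2\nu}$. A union bound gives

$$\mathbb P(R_i\le t)\le(Cnt^d)^{k+1}.\tag{7}$$

If $k=0$, then $V_i=1$ and $\nu=2\beta/(2\beta+d)$. By (7), the expected number of bad points is at most $Cn^{2-\nu d/\beta}=Cn^{2\nu}$.

If $k\ge1$, then $d\ge3$ and $\nu=(\beta+1)/(d+2)$. We first show that

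$$\mathbb P(V_i>t\mid x_i,R_i)\le Ct^{-d}\qquad\text{for all }t>0.\tag{8}$$

Given $x_i$ and $R_i$, the $y_j$, taken in random order, are independent with bounded densities on the unit ball. This uses regularity and the fact that the ball of radius $R_i$ around $x_i$ meets the cube in volume at least $cR_i^d$. It is thus enough to prove (8) for uniform $y_j$.

Write $y_j=r_jo_j$, with independent radii $r_j$ and unit directions $o_j$. Let $\varsigma$ be the least singular value of the $d\times k$ matrix with columns $o_j$. We have two candidates for $P_i$.

- The product $\prod_j(1-\langle o_j,\cdot\rangle/r_j)$ gives $V_i\le C\prod_jr_j^{-1}$.
- The affine function $1-\langle q,\cdot\rangle$, where $q$ is the least-norm solution of the equations $\langle q,o_j\rangle=1/r_j$, gives $V_i\le C/(\varsigma\min_jr_j)$.

On the event that $r_1$ is the smallest radius, take the geometric mean of these bounds with exponents $1-\frac1{2d}$ and $\frac1{2d}$. This yields

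$$V_i\le\frac{C\Xi}{r_1},\qquad\text{where}\quad\Xi^d=\varsigma^{-1/2}\prod_{j\ge2}r_j^{-(d-1/2)}.$$

We check that $\mathbb E\,\Xi^d<\infty$. Each radial factor is integrable, because $r_j$ has density $d\,r^{d-1}$. For the angular factor, use

$$\varsigma\ge k^{-1/2}\min_j\operatorname{dist}\big(o_j,\operatorname{span}\{o_l:l\ne j\}\big).$$

Each distance is at least $|\langle o_j,e\rangle|$ for a unit vector $e$ orthogonal to the span and independent of $o_j$. This inner product has a bounded density, so $\mathbb E\,\varsigma^{-1/2}<\infty$.

Since $r_1$ is independent of $\Xi$, we get $\mathbb P(r_1<C\Xi/t)\le Ct^{-d}\,\mathbb E\,\Xi^d$. A union bound over the index of the smallest radius proves (8).

Because $k+1>\beta$, (7) gives $\mathbb E\,R_i^{-\beta d}\le Cn^\beta$. Applying (8) with $t=n^\nu R_i^\beta$, the expected number of bad points is at most $Cn^{1+\beta-\nu d}=Cn^{2\nu}$. This proves the claim.

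**Conclusion.** By Markov's inequality, with probability at least $1-\zeta/2$ there are at most $Cn^{2\nu}/\zeta$ bad points. For any $a$, apply Cauchy–Schwarz on the bad points, and apply (6) with $t_i=\operatorname{sign}(a_i)$ on the others. With $c$ now depending on $\zeta$,

$$N_x(a)\ge cn^{-\nu}\sum_{i\text{ bad}}|a_i|+cn^{-\nu}\sum_{i\text{ not bad}}|a_i|=cn^{-\nu}\|a\|_1.\qquad∎$$

### D.4 Proof of Corollary 6.5

Validity follows from Corollary 5.2 and Remark 5.3.

For the pilot we use [4, Theorem 3.2]. For a $\beta$-Hölder regression function and regular features, it provides a truncated local polynomial estimator with values in $[0,1]$ such that, from $n$ observations,

$$\mathbb P\big(|\hat\pi(u)-\pi(u)|\ge t\big)\le C_1\exp\big(-C_2\,n^{2\beta/(2\beta+d)}t^2\big)$$

for all $t>0$ and almost every $u$, uniformly over the class.

The weights depend only on the second half of the triples, so they are independent of the pilot. They also sum to one. Hence

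$$\mathbb E\,\mathcal E\le Cm^{-2\beta/(2\beta+d)}\le Cm^{-\nu}.$$

The random subset $I$ of the second half is independent of the features, and $|I|\ge\kappa m/4$ with probability tending to one. Proposition 6.4(4) therefore gives $\mathbb P(\Delta(X_I)>Cm^{-\nu})\le\zeta/3$ for a large constant $C$. Part 1 follows from Theorem 6.3(1), with $v=Cm^{-\nu}$ and failure probability $\zeta/3$, together with Markov's inequality for $\mathcal E$.

For part 2, the class $\Pi_\beta$ is convex and symmetric about $1/2$. The features are almost surely distinct and outside $\mathcal D$. By Proposition 6.4(4), $\Delta(X)\ge c'm^{-\nu}$ with probability at least $1-\zeta/2$. Apply Theorem 6.3(2) with $c$ small enough that $3c/\sqrt\tau\le\zeta/2$, and average over $X$. ∎
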